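# Critical Dimensions of Stochastic Decomposition for Two-stage Stochastic Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic decomposition (SD) solves one second-stage problem per observation and treats all earlier observations with stored dual information. With quadratic recourse, it can store either the dual solutions or the dual faces that contain them. We ask whether this choice affects the accuracy of the first-stage decision, and answer by deriving the limit law of the incumbent solution under both rules. We assume positive definite costs, an interior optimum, complete nonnegative recourse, a fixed technology matrix, and a right-hand side in $\mathbb R^m$ with a compactly supported Lipschitz density. The step size is $\tau/(k+1)$, with $\tau$ above an explicit threshold. As $\tau\to\infty$, the limit law under face storage approaches that of sample average approximation for every $m$. Under point storage, this happens if and only if $m=1$. The limit under point storage has two critical dimensions: $m=2$ for the curvature inside the pieces of the recourse function, and $m=4$ for the curvature carried by its kinks. In all other dimensions the limit is normal, with an explicit covariance. In the critical dimensions it is the stationary law of an equation with nonlinear memory, and for $m=2$ and large $\tau$ it is not normal.

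## 1 Introduction

In two-stage stochastic programming, a decision is fixed before a random vector is observed, and a second optimization problem then determines the cost of adapting to the observation. These second-stage problems often dominate the computation. It is therefore natural to reuse the solution of one of them on others. This paper studies the statistical price of such reuse.

### 1.1 Sampling methods and stored dual information

Sample average approximation (SAA) minimizes the average cost over $k$ observations, and so treats every observation exactly at the final decision. At a smooth interior optimum, its error multiplied by $\sqrt k$ is asymptotically normal with covariance $V_{\rm SAA}=A^{-1}\Sigma A^{-1}$. Here $A$ is the Hessian of the expected cost and $\Sigma$ is the covariance of the sampled gradient ([11], [14]). Averaged stochastic approximation attains the same covariance [16]. Dual averaging [19] keeps each sampled gradient at the point where it was computed, and Duchi and Ruan [6] showed that it can lose efficiency under nonlinear constraints.

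The SD algorithm of Higle and Sen ([8], [9]) lies between SAA and dual averaging. It solves the second-stage problem once per observation, and later assigns to each observation the best of all stored dual solutions. With linear recourse, the stored solutions come from a finite set of vertices. With quadratic recourse, they come from a continuum.

Liu and Sen [13] extend SD to quadratic recourse and describe two options. One can keep the scheme for linear recourse, which we call *point storage*. Alternatively, one can record the faces of the dual feasible set that have been visited and optimize over them, which we call *face storage*. The second option replaces a search through a list by a family of quadratic programs. Our question is what this additional work buys.

### 1.2 Limit laws and our contributions

Consistency of SD is studied in [8], [9] and [18]. The closest work is [13], which gives a rate $O(1/k)$ at a sharp optimum, and Diao and Sen [5] use that rate to study compromise decisions. Sharpness excludes a smooth interior optimum, where sampling error of order $k^{-1/2}$ is present. Complexity bounds are available for other stochastic bundle methods [12]. We know of no earlier limit law for the incumbents of SD.

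Our answer depends on the number $m$ of second-stage equations. The Hessian of the expected recourse cost splits as $S+K$, where $S$ comes from the quadratic pieces of the recourse function and $K$ from the kinks between them. The following informal comparison explains the thresholds.

- Between the arrival of a typical observation and iteration $k$, the decision moves by about $k^{-1/2}$. The observation's own dual solution then has an error of order $k^{-1}$, or of order $k^{-1/2}$ if a kink has been crossed.
- The nearest other observation is at distance about $k^{-1/m}$. Its dual solution has an error of order $k^{-2/m}$.

The errors balance at $m=2$ inside the pieces and at $m=4$ at the kinks. Above each threshold, the corresponding curvature acts on the average of past decisions instead of the current decision. We call this part of the Hessian the *delayed curvature* $B$. Table 1 summarizes Theorems 10 and 11, which hold under assumptions (A1)–(A4) below.

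**Table 1: The limit of $\sqrt k$ times the error of the SD incumbent**

| Storage | $m$ | $B$ | Limit law | Tends to the SAA law as $\tau\to\infty$ |
|---|---|---|---|---|
| faces | any | $0$ | normal | yes |
| points | $1$ | $0$ | normal | yes |
| points | $2$ | $0$ | nonlinear memory, not normal for large $\tau$ | no |
| points | $3$ | $S$ | normal | no |
| points | $4$ | $S$ | nonlinear memory if $K\ne0$ | no |
| points | $\ge5$ | $S+K$ | normal | no |

In the normal cases, the covariance converges as $\tau\to\infty$ to the solution of
$$AVA-BVB=\Sigma .$$
The SAA formula is the case $B=0$. The results include the incumbent test and the rescaling of old cuts, and allow any non-anticipative rule for deleting old cuts.

Several ideas in the proofs have earlier sources. Maximizing over tangent planes is a nearest-neighbor search in a Bregman divergence [3]. Our Lemma 4 is a law of large numbers in the spirit of Penrose and Yukich [15], but for adaptively generated points. Abadie and Imbens [1] found a related dependence on dimension in the bias of matching estimators. Lemma 7 modifies the usual potential argument for dual averaging [19], and Lemma 9 uses the asymptotic coupling method [7].

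Section 2 gives the setting, and Section 3 presents the algorithm with a preliminary rate. Section 4 derives the limit law, and Section 5 compares it with SAA. Three lemmas are proved in Appendix A.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B(x,\delta)$ for a closed ball, and $P_X$ for projection onto $X$. The notation $u\lesssim v$ means that $u$ is at most a constant times $v$. Constants do not depend on the iteration or on the scale $a$ used below. They may depend on the data and on fixed parameters, and in almost sure statements also on the sample path.

### 2.1 Two-stage stochastic quadratic programming

With $q(x)=\frac12x^\top Qx+c^\top x$, the problem is
$$\min_{x\in X\subseteq\mathbb R^n} f(x)\triangleq q(x)+\mathbf E\,h(\xi-Cx),$$
where, for $z\in\mathbb R^m$,
$$h(z)\triangleq\min\{\tfrac12y^\top Py+d^\top y:\ Dy=z,\ y\ge0\}.$$
We assume the following.

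**(A1)** $Q$ and $P$ are symmetric positive definite, $X$ is a polytope, and the minimizer $x^*$ is in the interior of $X$.

**(A2)** $h$ is finite on $\mathbb R^m$. Almost surely, $h(\xi-Cx)\ge0$ for all $x$ in a fixed neighborhood of $X$.

**(A3)** $C\neq0$ is deterministic. The vector $\xi$ has a compactly supported density that is Lipschitz on $\mathbb R^m$.

Nonnegativity is the usual condition that allows SD to rescale old cuts. Differentiability of $h$ is not assumed. We translate $x$ and $\xi$ so that $x^*=0$, and let $p$ denote the density of the translated $\xi$.

### 2.2 Curvature of the second-stage problem

The optimal $y$ is a continuous piecewise affine function of $z$ ([2], [17]). Fix a finite union $\mathcal W$ of hyperplanes such that $y$ is affine on each component of its complement. We call these components *cells*. On a cell $\mathcal C$, the function $h$ is quadratic with Hessian $H_{\mathcal C}$. Since $\|Dy-Dy'\|\le\|D\|\|y-y'\|$, the function $h$ is strongly convex with modulus $\sigma=\theta_{\min}(P)/\|D\|^2$, where $\theta_{\min}$ is the smallest eigenvalue.

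The dual problem maximizes
$$\mathcal D(t,s;z)=t^\top z-\tfrac12(D^\top t+s-d)^\top P^{-1}(D^\top t+s-d)$$
over $t$ and $s\ge0$. On a cell, its unique solution is $t=\nabla h(z)$ and $s=Py+d-D^\top t$. As $s$ is affine and nonnegative there, its set of zero components is constant on the cell.

On a facet of $\mathcal C$, let $\nu$ be the outer unit normal and $J(z)\ge0$ the jump of the normal derivative of $h$. Let $\mathcal H$ be surface measure, or counting measure if $m=1$. The distributional Hessian of $h$ has density $H_{\mathcal C}$ on cells and surface density $J\nu\nu^\top$ on facets. Integrating it against $p(\cdot+Cx)$ shows that $\nabla^2f$ is locally Lipschitz and that $A\triangleq\nabla^2f(0)=Q+S+K$, where
$$S=\sum_{\mathcal C}\mathbf P(\xi\in\mathcal C)\,C^\top H_{\mathcal C}C,\qquad
K=\frac12\sum_{\mathcal C}\int_{\partial\mathcal C}pJ\,C^\top\nu\nu^\top C\,d\mathcal H .$$
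Put
$$\mu=\theta_{\min}(Q),\qquad L=\|S+K\|,\qquad \Sigma=C^\top\operatorname{Cov}(\nabla h(\xi))\,C .$$
Since $\nabla h$ is an invertible affine map on each cell, $\Sigma$ has range $\mathcal R\triangleq\operatorname{range}(C^\top)$.

The error made by using the dual solution of $\zeta$ at $z$ is
$$\Delta(z,\zeta)\triangleq h(z)-h(\zeta)-\nabla h(\zeta)^\top(z-\zeta).$$
On bounded sets, $\frac\sigma2\|z-\zeta\|^2\le\Delta(z,\zeta)\lesssim\|z-\zeta\|$. For bounded $a$ and $z,\zeta\in\mathbb B(\xi,a)$,
$$\Delta(z,\zeta)\lesssim\Xi_a(\xi)\triangleq a^2+a\mathbf 1\{\operatorname{dist}(\xi,\mathcal W)\le a\},\qquad
\mathbf E\,\Xi_a\lesssim a^2,\quad \mathbf E\,\Xi_a^2\lesssim a^3. \tag{1}$$

The next two functions will describe the mean error of point storage for an observation whose decision has moved by $v$. With $\lambda_{\mathcal C}(z)=p(z)\operatorname{vol}\{u:\frac12u^\top H_{\mathcal C}u\le1\}$, define
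$$\Gamma_k^S(v)=\sum_{\mathcal C}\int_{\mathcal C}p(z)\int_0^{\frac12v^\top C^\top H_{\mathcal C}Cv}e^{-k\lambda_{\mathcal C}(z)s^{m/2}}\,ds\,dz,$$
$$\Gamma_k^K(v)=\sum_{\mathcal C}\int_{\partial\mathcal C}p(z)\int_0^{[\nu^\top Cv]_+}\!\!\int_0^{J(z)t}e^{-\frac12k\lambda_{\mathcal C}(z)s^{m/2}}\,ds\,dt\,d\mathcal H(z).$$
For point storage, let $\Gamma_k=\Gamma_k^S+\Gamma_k^K$ and
$$B=\begin{cases}0&m\le2,\\ S&m=3,4,\\ S+K&m\ge5,\end{cases}\qquad
\psi=\begin{cases}\nabla\Gamma_1^S&m=2,\\ \nabla\Gamma_1^K&m=4,\\ 0&\text{otherwise.}\end{cases}$$
For face storage, let $\Gamma_k=0$, $B=0$ and $\psi=0$.

**Lemma 1.** *Under (A1)–(A3), for $k\ge1$:*

*(a) $0\le\Gamma_{k+1}(v)\le\Gamma_k(v)\le\frac L2\|v\|^2$, and $\frac12v^\top(S+K)v-\Gamma_k(v)$ is convex.*

*(b) $\nabla\Gamma_k$ vanishes at $0$ and is Lipschitz uniformly in $k$. Also $\|\nabla\Gamma_{k+1}(v)-\nabla\Gamma_k(v)\|\lesssim\|v\|/k$.*

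*(c) $\psi$ is bounded and Lipschitz with values in $\mathcal R$, and*
$$\|\nabla\Gamma_k(v)-Bv-k^{-1/2}\psi(\sqrt k\,v)\|\lesssim k^{-2/3}+k^{2/5}\|v\|^2 .$$

*Proof.* See Appendix A. □

## 3 Stochastic Decomposition (SD) Algorithm

### 3.1 Point storage and face storage

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $\mathcal F_k$ be the history through iteration $k$. Given candidates $x^j$, let $(t_j,s_j)$ be the dual solution at $\zeta_j=\xi_j-Cx^j$. Define $h_k(z)$ as the maximum of $\mathcal D(t,s;z)$ over one of the following sets.

- *Point storage:* the pairs $(t_j,s_j)$ with $j\le k$.
- *Face storage:* all pairs $(t,s)$ with $s\ge0$ such that, for some $j\le k$, $s$ vanishes wherever $s_j$ does.

In both cases $h_k$ is convex and nondecreasing in $k$, and
$$0\le h(z)-h_k(z)\le\min_{j\le k}\Delta(z,\zeta_j). \tag{2}$$
The second inequality is an equality for point storage. For face storage, $h_k=h$ on every cell that contains some $\zeta_j$ with $j\le k$. Set
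$$F_k(x)=q(x)+\frac1k\sum_{i=1}^kh(\xi_i-Cx),\qquad M_k(x)=q(x)+\frac1k\sum_{i=1}^kh_k(\xi_i-Cx).$$
The maximizing dual pairs at a point $x$ give a *cut at $x$*, which is an affine minorant of $M_k-q$ that is exact at $x$.

**Algorithm SD.** Choose $\hat x^0\in X$, $r\in(0,1)$ and $\tau>0$. Set $f_0=q$ and $\alpha_k=\tau/(k+1)$. For $k=1,2,\dots$:

1. Compute $x^k=\operatorname{argmin}_{x\in X}\{f_{k-1}(x)+\|x-\hat x^{k-1}\|^2/(2\alpha_{k-1})\}$.
2. Draw $\xi_k$, solve the dual problem at $\zeta_k$, and update the stored information.
3. Form cuts at $x^k$ and $\hat x^{k-1}$. Keep any subset of the older cuts, multiplied by $(k-1)/k$. Let $f_k$ be $q$ plus the maximum of all these cuts.
4. If $f_k(x^k)-f_k(\hat x^{k-1})\le r[f_{k-1}(x^k)-f_{k-1}(\hat x^{k-1})]$, set $\hat x^k=x^k$. Otherwise set $\hat x^k=\hat x^{k-1}$.

The zero function counts as a cut from iteration $0$, and all choices are non-anticipative. The pseudocode of [13] leaves the step size unchanged when a candidate is rejected. We instead use $\tau/(k+1)$ at every iteration. Our last assumption is:

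**(A4)** $\tau\ge(2\mu+4L)/\mu^2$.

In particular $\tau\mu\ge2$. By (2) and convexity, the $h_k$ are uniformly Lipschitz on bounded sets. Hence the cuts have bounded slopes, and
$$\|x^{k+1}-\hat x^k\|\lesssim1/k,\qquad f_k(\hat x^k)\ge M_k(\hat x^k),\qquad f_k\le F_k\ \text{ near }X. \tag{3}$$
The last inequality uses (A2). Assumptions (A1)–(A4) are in force from now on.

### 3.2 A preliminary convergence result

If the model is nearly affine around the incumbent, an iteration is nearly a gradient step, whether or not the candidate is accepted.

**Lemma 2.** *Suppose that $k\delta_k\to\infty$ and that, for all large $k$,*
$$f_k(x)\le f_k(\hat x^k)+b_k^\top(x-\hat x^k)+\delta_k\varepsilon_k\quad\text{on }\mathbb B(\hat x^k,2\delta_k). \tag{4}$$
*Then, for all large $k$,*
$$\|\hat x^{k+1}-P_X(\hat x^k-\alpha_kb_k)\|\lesssim\alpha_k(\varepsilon_k+\varepsilon_{k+1}+\|b_{k+1}-b_k\|).$$

*Proof.* By (4) and reflection through $\hat x^k$, the convex function $f_k(x)-b_k^\top x$ has oscillation at most $2\delta_k\varepsilon_k$ on the ball. It is therefore $2\varepsilon_k$-Lipschitz on $\mathbb B(\hat x^k,\delta_k)$, whose interior contains $x^{k+1}$ by (3). Thus $x^{k+1}=P_X(\hat x^k-\alpha_kg)$ for some $g\in\partial f_k(x^{k+1})$ with $\|g-b_k\|\le2\varepsilon_k$. This settles the case of acceptance.

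In the case of rejection, put $u=x^{k+1}-\hat x^k$. Failure of the test gives
$$b_{k+1}^\top u+2\varepsilon_{k+1}\|u\|>r(b_k^\top u-2\varepsilon_k\|u\|).$$
The projection inequality $g^\top u\le-\|u\|^2/\alpha_k$ gives $-b_k^\top u\ge\|u\|^2/\alpha_k-2\varepsilon_k\|u\|$. Since $r<1$, these inequalities imply $\|u\|\lesssim\alpha_k(\varepsilon_k+\varepsilon_{k+1}+\|b_{k+1}-b_k\|)$. The triangle inequality completes the proof. □

**Proposition 3.** *Almost surely, $\|\hat x^k\|\lesssim k^{-1/(16m)}$.*

*Proof.* Cover the support of $p$ by $O(k^{1/8})$ disjoint cubes of side $k^{-1/(8m)}$. Call a cube light if its probability is below $k^{-1/4}$. By Hoeffding's inequality, union bounds and the Borel–Cantelli lemma, the following hold almost surely for large $k$:

- $|F_k-f|\lesssim k^{-1/3}$ uniformly near $X$.
- The light cubes contain a fraction $O(k^{-1/8})$ of the first $k$ observations.
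- Every other cube contains some $\xi_j$ with $k-\sqrt k<j\le k$.

For the last item, note that such a cube is missed with probability at most $(1-k^{-1/4})^{\lfloor\sqrt k\rfloor}$. These indices $j$ satisfy $\|x^j-\hat x^k\|\lesssim k^{-1/2}$, so (2) gives $(F_k-M_k)(\hat x^k)\lesssim k^{-1/(8m)}$.

By (3), inequality (4) now holds with $b_k=\nabla f(\hat x^k)$, $\delta_k=k^{-1/(16m)}$ and $\varepsilon_k\lesssim\delta_k$. Lemma 2 and strong convexity give
$$\|\hat x^{k+1}\|\le(1-\mu\alpha_k)\|\hat x^k\|+O(\alpha_k\delta_k)$$
for large $k$. As $\tau\mu\ge2$, the claim follows by induction. □

## 4 Limit Law of SD

We first replace the nonsmooth function $M_k$ by a smooth function of the past iterates. We then use this approximation repeatedly to improve Proposition 3, until its error is negligible on the scale $k^{-1/2}$.

### 4.1 The error of the stored information

In this subsection, $(x^j)$ is any sequence in $X$ such that $x^j$ is $\mathcal F_{j-1}$-measurable, and $h_k$ and $M_k$ are built from it. For fixed $k$, write $g_i(x)=(h-h_k)(\xi_i-Cx)$.

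**Lemma 4.** *Let $k^{-1/2}\le a\le1$. Suppose that $\|Cx^j\|\le a_j$ for constants with $\sum_{j\le k}a_j\le ka$. Let $I$ be a deterministic set of indices $i\le k$ with $a_i\le a$, and let $x$ be deterministic with $\|Cx\|\le a$. Then, with $\gamma_0=1/(20m)$,*
$$\mathbf E\Big|\frac1k\sum_{i\in I}\big[g_i(x)-\Gamma_k(x-x^i)\big]\Big|\lesssim a^{2+\gamma_0}.$$

*Proof.* See Appendix A. □

Define
$$w_k=\frac1k\sum_{i=1}^k\big(c-C^\top\nabla h(\xi_i)\big),\qquad
\Phi_k^\circ(x)=\tfrac12x^\top Ax-\frac1k\sum_{i=1}^k\Gamma_k(x-x^i).$$
The summands of $w_k$ are bounded and independent. They have mean $\nabla f(0)=0$ and covariance $\Sigma$.

**Proposition 5.** *Let $0<\beta<\frac12$ and $a=k^{-\beta}$. Suppose that $\|x^j\|\le\Lambda j^{-\beta}$ for all $j$ and a constant $\Lambda$. With $\gamma=\gamma_0/8$, uniformly over deterministic $\|x\|\le2\Lambda a$,*
$$\mathbf E\big|M_k(x)-M_k(0)-w_k^\top x-\Phi_k^\circ(x)+\Phi_k^\circ(0)\big|\lesssim a^{2+\gamma}. \tag{5}$$

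*Proof.* We have
$$F_k(x)-F_k(0)-w_k^\top x-\tfrac12x^\top Qx=\frac1k\sum_{i=1}^k\Delta(\xi_i-Cx,\xi_i).$$
The right side has mean $\frac12x^\top(S+K)x+O(a^3)$. By (1), its variance is $O(a^3/k)=O(a^5)$. It remains to compare the average of $g_i(x)-g_i(0)$ with that of $\Gamma_k(x-x^i)-\Gamma_k(-x^i)$. We may assume that $k$ is large. Put $\theta=a^{\gamma_0/4}$.

For $i>\theta k$, apply Lemma 4 at $x$ and at $0$, with a constant multiple of $a\theta^{-1/2}$ in place of $a$. These indices contribute $O(a^{2+\gamma_0/2})$.

For $i\le\theta k$, put $a_i=2\Lambda\|C\|i^{-\beta}$. Suppose that $\mathbb B(\xi_i,2a_i)$ misses $\mathcal W$. After subtraction of the tangent at $\zeta_i$, both $h$ and $h_k$ are convex functions with values between $0$ and $O(a_i^2)$ on this ball. Hence $h-h_k$ is $O(a_i)$-Lipschitz on $\mathbb B(\xi_i,a_i)$. The opposite event has probability $O(a_i)$, and on it the Lipschitz constant is $O(1)$. Thus $\mathbf E|g_i(x)-g_i(0)|\lesssim aa_i$.

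Lemma 1(b) gives the same bound for the difference of the $\Gamma_k$ terms. The indices $i\le\theta k$ therefore contribute $O(a^2\theta^{1-\beta})=O(a^{2+\gamma})$. □

### 4.2 A recursion for the incumbents

We return to the SD iterates. Let $\Phi_k$ be $\Phi_k^\circ$ with each candidate $x^i$ replaced by $\hat x^i$. Define the remainder $e_k$ by
$$\hat x^{k+1}=\hat x^k-\alpha_k\big(\nabla\Phi_k(\hat x^k)+w_k+e_k\big), \tag{6}$$
and put $\gamma_1=\gamma/(n+2)$.

**Lemma 6.** *Suppose that $0<\beta<\frac12$ and $\|\hat x^k\|\lesssim k^{-\beta}$ almost surely. Then $\sum_kk^{\beta'-1}\|e_k\|<\infty$ almost surely for every $\beta'<(1+\gamma_1)\beta$.*

*Proof.* It suffices to work, for fixed $\Lambda$, on the event that $\|x^j\|,\|\hat x^j\|\le\Lambda j^{-\beta}$ for all $j$. We apply Proposition 5 to the predictable sequence $x^j\mathbf 1\{\|x^j\|\le\Lambda j^{-\beta}\}$, which equals $(x^j)$ on this event.

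Let $a=k^{-\beta}$ and $\delta_k=a^{1+\gamma_1}$. Let $E_k$ be the largest absolute error in (5) over the grid $\delta_k\mathbb Z^n\cap\mathbb B(0,2\Lambda a)$. Then
$$\mathbf E\,E_k\lesssim a^{2+\gamma-n\gamma_1}=\delta_k^2 .$$
Put $b_k=w_k+\nabla\Phi_k^\circ(\hat x^k)$. On the grid points within $O(\delta_k)$ of $\hat x^k$, the function $M_k$ is within $O(E_k+\delta_k^2)$ of an affine function with slope $b_k$. Convexity extends the upper bound to $\mathbb B(\hat x^k,(2+\sqrt n)\delta_k)$. It also gives the lower bound at $\hat x^k$, because $M_k(\hat x^k)\ge2M_k(y)-M_k(2y-\hat x^k)$ for the nearest grid point $y$. Therefore
$$M_k(x)\le M_k(\hat x^k)+b_k^\top(x-\hat x^k)+O(E_k+\delta_k^2)\quad\text{on }\mathbb B(\hat x^k,2\delta_k). \tag{7}$$

Next we bound the old cuts on this ball. Since $h_j\le h_k$, a rescaled cut from iteration $j$ is at most
$$M_k(x)-q(x)-\frac1k\sum_{j<i\le k}h_k(\xi_i-Cx).$$
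Each summand is at least $h(\zeta_i)-O(\|x-x^i\|)$. If $k-j\le k^{1/4}$, the sum is at least $-O(k^{1/4}a)$, since $h(\zeta_i)\ge0$.

For longer sums, note that $\mathbf Eh(\xi)>0$ by (A2), (A3) and strict convexity. Hoeffding's inequality and the Borel–Cantelli lemma show that, eventually, the average of $h(\xi_i)$ over $(j,k]$ exceeds $\frac12\mathbf Eh(\xi)$ whenever $k-j>k^{1/4}$. The average of $\|x^i\|$ over $(j,k]$ is $O(a)$, so these sums are eventually positive. Thus $f_k\le M_k+O(ak^{-3/4})$ on the ball, and $ak^{-3/4}\le a^{5/2}\le\delta_k^2$.

Together with (3) and (7), this gives (4) with $\varepsilon_k\lesssim E_k/\delta_k+\delta_k$. By Lemma 1(b) and (3),
$$\|b_{k+1}-b_k\|\lesssim1/k,\qquad \|\nabla\Phi_k-\nabla\Phi_k^\circ\|\lesssim(\log k)/k .$$
The projection in Lemma 2 is eventually inactive, because $\hat x^k\to0\in\operatorname{int}X$. Hence $\|e_k\|\lesssim\varepsilon_k+\varepsilon_{k+1}+(\log k)/k$. Finally, $\sum_kk^{\beta'-1}(E_k/\delta_k+\delta_k)$ has finite expectation. □

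The recursion (6) has a nonlinear memory term, so its stability needs an argument.

**Lemma 7.** *If $\beta'<\frac12$ and $\sum_kk^{\beta'-1}\|w_k+e_k\|<\infty$, then $\|\hat x^k\|\lesssim k^{-\beta'}$.*

*Proof.* By Lemma 1, $\Phi_k$ is $\mu$-strongly convex with uniformly Lipschitz gradient, $\Phi_k(0)\le0$, and
$$(k+1)\Phi_{k+1}(y)\ge k\Phi_k(y)-\tfrac L2\|y-\hat x^{k+1}\|^2 . \tag{8}$$
Define
$$\Psi_k=\max_{y\in\mathbb R^n}\big\{\tfrac\mu4\|y-\hat x^k\|^2-\Phi_k(y)\big\},$$
with maximizer $y_k$. Strong concavity and comparison with $y=0$ give
$$\Psi_k\ge\tfrac\mu4\big(\|\hat x^k\|^2+\|y_k\|^2\big). \tag{9}$$

Fix a large $k$, and write
$$y=y_{k+1},\quad \rho=\|y-\hat x^k\|,\quad x^+=\hat x^k-\alpha_k\nabla\Phi_k(\hat x^k),\quad \vartheta=\Psi_k-\tfrac\mu4\rho^2+\Phi_k(y)\ge0 .$$
The standard inequality for a short gradient step, followed by $-\Phi_k(x^+)\le\Psi_k$, gives
$$\|y-x^+\|^2\le(1-\alpha_k\mu)\rho^2+2\alpha_k[\Phi_k(y)-\Phi_k(x^+)]\le(1-\tfrac12\alpha_k\mu)\rho^2+2\alpha_k\vartheta .$$
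By (6),
$$\|y-\hat x^{k+1}\|^2\le\|y-x^+\|^2+2\alpha_k\|w_k+e_k\|\,\|y-\hat x^{k+1}\| .$$
With $\kappa=(k+1)\mu/4+L/2$, inequality (8) now yields
$$\begin{aligned}(k+1)\Psi_{k+1}&\le\kappa\|y-\hat x^{k+1}\|^2-k\Phi_k(y)\\
&\le k\Psi_k+\Big(\frac\mu4+\frac L2-\frac{\tau\mu^2}8\Big)\rho^2+(2\kappa\alpha_k-k)\vartheta+2\kappa\alpha_k\|w_k+e_k\|\,\|y-\hat x^{k+1}\| .\end{aligned}$$
The coefficient of $\rho^2$ is nonpositive by (A4). The coefficient of $\vartheta$ is negative for large $k$, since $\kappa\alpha_k$ is bounded. By (9), $\|y-\hat x^{k+1}\|\lesssim\sqrt{\Psi_{k+1}}$. Consequently
$$\sqrt{(k+1)\Psi_{k+1}}\le\sqrt{k\Psi_k}+O(k^{-1/2}\|w_k+e_k\|).$$
Summation gives $\sqrt{k\Psi_k}\lesssim k^{1/2-\beta'}$, and (9) completes the proof. □

**Proposition 8.** *Almost surely, $\|\hat x^k\|\lesssim k^{-\beta}$ for every $\beta<\frac12$, and*
$$\hat x^{k+1}=\hat x^k-\alpha_k\Big[(A-B)\hat x^k+\frac Bk\sum_{i\le k}\hat x^i-k^{-3/2}\sum_{i\le k}\psi\big(\sqrt k(\hat x^k-\hat x^i)\big)+w_k+e_k'\Big], \tag{10}$$
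*where $\sum_kk^{-1/2}\|e_k'\|<\infty$.*

*Proof.* Since $\mathbf E\|w_k\|\lesssim k^{-1/2}$, the series $\sum k^{\beta'-1}\|w_k\|$ converges almost surely for $\beta'<\frac12$. Lemmas 6 and 7 thus improve an exponent $\beta$ to any exponent below $\min\{\frac12,(1+\gamma_1)\beta\}$. Starting from Proposition 3, finitely many repetitions reach any $\beta<\frac12$.

Now take $\beta\in(\frac9{20},\frac12)$ with $(1+\gamma_1)\beta>\frac12$. Lemma 6 gives $\sum k^{-1/2}\|e_k\|<\infty$. Lemma 1(c) gives $\|e_k'-e_k\|\lesssim k^{-2/3}+k^{2/5-2\beta}$, which is also summable against $k^{-1/2}$. □

### 4.3 The limit equation

Let $W$ be a Brownian motion with covariance $\Sigma$. In logarithmic time, (10) leads to
$$\dot U=\tfrac12U-\tau\big[(A-B)U+BY-N+Z\big],\qquad dZ=-\tfrac12Z\,ds+dW, \tag{11}$$
where
$$Y(s)=\int_0^\infty e^{-\ell/2}U(s-\ell)\,d\ell,\qquad
N(s)=\int_0^\infty e^{-\ell}\,\psi\big(U(s)-e^{\ell/2}U(s-\ell)\big)\,d\ell .$$
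The *state* at time $s$ is $\omega_s=(U(s),Z(s),U(s-\cdot))$. It belongs to the separable Banach space
$$\mathcal E=\mathbb R^n\times\mathcal R\times L^1(\mathbb R_+,e^{-\ell/2}d\ell;\mathbb R^n).$$
Both $Y$ and $N$ are Lipschitz functions of the state. Picard iteration therefore gives a unique solution from each initial state, and the states form a Markov process.

We have $\dot Y=U-\frac12Y$. Without the forcing $N-Z$, the system for $(U,Y)$ is equivalent to
$$\ddot Y+\tau(A-B)\dot Y+\big(\tfrac\tau2(A+B)-\tfrac14I\big)Y=0 .$$
Both coefficient matrices are symmetric positive definite, so this system is exponentially stable. Since $N$ is bounded, variation of constants gives, for some $c_0>0$,
$$\|\omega_s\|\lesssim e^{-c_0s}\|\omega_0\|+1+\|Z(s)\|+\int_0^se^{-c_0(s-t)}\|Z(t)\|\,dt . \tag{12}$$

**Lemma 9.** *Equation (11) has a unique invariant law. The law of $\omega_s$ converges to it in the bounded Lipschitz metric, uniformly over bounded sets of initial states.*

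*Proof.* See Appendix A. □

Let $\tilde x^k$ be the SAA solution, which minimizes $F_k$ on $X$ using the same observations as SD.

**Theorem 10 (Limit law of SD).** *Suppose that (A1)–(A4) hold. For either storage rule, let $(U,Z)$ be the stationary solution of (11) with the corresponding $B$ and $\psi$. Put $G=-A^{-1}Z(0)$ and $R=U(0)-G$. Then:*

*(a) $\sqrt k\,(\tilde x^k-x^*,\ \hat x^k-\tilde x^k)$ converges in distribution to $(G,R)$. In particular, $\sqrt k(\hat x^k-x^*)$ converges in distribution to $U(0)$.*

*(b) $G\sim\mathcal N(0,V_{\rm SAA})$, and $R$ is independent of $G$.*

*(c) For face storage, and for point storage with $m\notin\{2,4\}$, we have $U(0)\sim\mathcal N(0,V_\tau(B))$, where*
$$V_\tau(B)=\frac1{2\pi}\int_{\mathbb R}T_\tau(u)^{-1}\Sigma\,(T_\tau(u)^{-1})^*\,du,\qquad
T_\tau(u)=\frac{A+B}2+\mathrm iu(A-B)-\frac{u^2+\frac14}\tau I .$$

*Proof.* (a) Let $\chi(t)$ and $\mathcal S(t)$ interpolate $\hat x^k$ and $kw_k$ linearly, with $\mathcal S(0)=0$. Put
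$$\hat U(s)=e^{s/2}\chi(e^s),\qquad \hat Z(s)=e^{-s/2}\mathcal S(e^s).$$
By (3), replacing $k$ by $t\in[k,k+1]$ and sums by integrals changes the bracket in (10) by $O((\log k)/k)$. Hence $(\hat U,\hat Z)$ satisfies the first equation of (11) with an additive error that is almost surely integrable over $s\ge0$. Since $\mathbf E\|\hat Z(s)\|$ is bounded, the argument for (12) shows that the norms of the states $\hat\omega_s$ are bounded in probability.

Fix $T$ and put $k_0=\lfloor ke^{-T}\rfloor$. Apply Donsker's theorem to the observations after $k_0$. On $[\log k_0,\log k]$, it lets us couple $\hat Z$ with an Ornstein–Uhlenbeck process as in (11), started at $\hat Z(\log k_0)$ and driven by noise independent of $\mathcal F_{k_0}$. The uniform distance between the two tends to zero in probability.

By Gronwall's inequality, $\hat\omega_{\log k}$ is then within $o_P(1)$ of the state of the solution of (11) started from $\hat\omega_{\log k_0}$. Let $k\to\infty$ and then $T\to\infty$. Lemma 9 gives
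$$(\sqrt k\,\hat x^k,\sqrt k\,w_k)\Rightarrow(U(0),Z(0)).$$

The expansion of $F_k$ in the proof of Proposition 5 also holds with $a=k^{-1/2}$. It gives, for each $u$,
$$k[F_k(u/\sqrt k)-F_k(0)]=\sqrt k\,w_k^\top u+\tfrac12u^\top Au+o_P(1).$$
By convexity the error is locally uniform in $u$, so $\sqrt k\,\tilde x^k=-A^{-1}\sqrt k\,w_k+o_P(1)$, as in [14]. This proves (a).

(b) Represent the stationary process as $Z(s)=e^{-s/2}\mathsf W(e^s)$, where $\mathsf W$ is a Brownian motion with covariance $\Sigma$. Solve (11) on $[-T,0]$ from the history
$$U(s)=-e^{s/2}A^{-1}e^{T}\mathsf W(e^{-T}),\qquad s\le-T .$$
The law of the initial state does not depend on $T$. By Lemma 9, the law of the state at time $0$ converges to the invariant law as $T\to\infty$.

Replace $\mathsf W(t)$ by $\mathsf W(t)+t\theta$, with $\theta\in\mathcal R$. Then $Z$ increases by $e^{s/2}\theta$. Substitution in (11) shows that $U$ and $Y$ both decrease by $e^{s/2}A^{-1}\theta$, while $N$ is unchanged. So $U(0)+A^{-1}Z(0)$ is unchanged. Taking $\theta=-\mathsf W(1)$ shows that it is a function of the bridge $\mathsf W(t)-t\mathsf W(1)$, $t\le1$, which is independent of $Z(0)=\mathsf W(1)$. Independence passes to the limit in distribution.

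(c) Here $N=0$, so (11) is a stable linear system. At frequency $u$, the transfer functions from $\dot W$ to $Z$ and from $U$ to $Y$ both equal $(\mathrm iu+\frac12)^{-1}$. Multiplying the first equation by $(\mathrm iu+\frac12)/\tau$ shows that the transfer function from $\dot W$ to $U$ is $-T_\tau(u)^{-1}$. □

For $n=1$, the integral in (c) equals
$$V_\tau(B)=\frac{\Sigma}{(A-B)\big(A+B-\frac1{2\tau}\big)} .$$

## 5 Efficiency of the Two Storage Rules

By Theorem 10, SD asymptotically adds an independent error $R$ to the SAA error. Some of this error comes from the proximal term and can be removed by increasing $\tau$. The next theorem determines when all of it can.

**Theorem 11.** *Suppose that (A1)–(A3) hold, and let $\tau\to\infty$ in the limit laws of Theorem 10.*

*(a) $V_\tau(B)$ converges to the unique solution of $AVA-BVB=\Sigma$, namely*
$$V_\infty(B)=\sum_{j\ge0}(A^{-1}B)^j\,V_{\rm SAA}\,(BA^{-1})^j .$$

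*(b) For face storage, and for point storage with $m=1$, we have $\mathbf E\|R\|^2\to0$.*

*(c) For point storage with $m\ge2$, there is no sequence $\tau\to\infty$ along which $R\to0$ in probability. Hence $\liminf\mathbf E\|R\|^2>0$, and the law of $U(0)$ does not converge to the SAA law.*

*(d) For point storage with $m=2$, the law of $U(0)$ is not normal for any sufficiently large $\tau$.*

*Proof.* (a) The real and imaginary parts of the quadratic form of $T_\tau(u)$ show that $\|T_\tau(u)^{-1}\|\lesssim(1+|u|)^{-1}$, uniformly for large $\tau$. By dominated convergence, $V_\tau(B)$ tends to the stationary covariance $V$ of
$$(A-B)\,dU=-\tfrac12(A+B)U\,ds-dW .$$
The Lyapunov equation for $V$ is
$$\tfrac12(A+B)V(A-B)+\tfrac12(A-B)V(A+B)=\Sigma,$$
which reduces to $AVA-BVB=\Sigma$. Since $0\preceq B\prec A$, the spectral radius of $A^{-1}B$ is below one. This gives uniqueness and the series.

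(b) The vector $R$ is centered, and independence gives $\operatorname{Cov}R=V_\tau(0)-V_{\rm SAA}\to0$.

(c) We first bound the second moment of $U(0)$ uniformly in $\tau$. Variation of constants from time $-\infty$ gives $U=U^{\rm lin}+U^{N}$. Here $U^{\rm lin}(0)\sim\mathcal N(0,V_\tau(B))$, and $U^N$ is the response to the bounded stationary process $N$. For fixed $\tau$, the process $U^N$ is bounded by a constant. Its transfer function $(\mathrm iu+\frac12)T_\tau(u)^{-1}$ is bounded uniformly in $u$ and in large $\tau$. Thus $\mathbf E\|U^N(0)\|^2\lesssim\mathbf E\|N(0)\|^2\le\sup\|\psi\|^2$, with a constant independent of $\tau$.

Suppose that $R\to0$ in probability along a sequence. By this moment bound, $R\to0$ in $L^1$. Put $\phi(v)=Bv+\psi(v)$ and
$$\Theta[U](s)=\int_0^\infty e^{-\ell}\phi\big(U(s)-e^{\ell/2}U(s-\ell)\big)\,d\ell .$$
Equation (11) reads
$$\tau^{-1}(\dot U-\tfrac12U)=-A(U+A^{-1}Z)+\Theta[U].$$
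Integrate over a fixed interval. The left side and the first term on the right tend to zero in $L^1$. So does the integral of $\Theta[U]-\Theta[-A^{-1}Z]$, by stationarity and the Lipschitz property of $\phi$. The law of $Z$ does not depend on $\tau$. Hence the continuous process $\Theta[-A^{-1}Z]$ has integral zero over every interval, and vanishes almost surely. At time $0$, this says that
$$\int_0^1\phi\Big(A^{-1}\Big(\frac{\mathsf W(t)}t-\mathsf W(1)\Big)\Big)\,dt=0\quad\text{almost surely}. \tag{13}$$

The random function $\mathsf W(t)/t-\mathsf W(1)$ has full support in $L^1((0,1);\mathcal R)$. Indeed, the Cameron–Martin shift $tb(t)$ of $\mathsf W$ translates it by any smooth $b$ with compact support in $(0,1)$, and these functions are dense. The functional in (13) is continuous on this space. Evaluating it on constants gives $\phi(A^{-1}\theta)=0$ for every $\theta\in\mathcal R$.

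Choose $\theta=C^\top u\ne0$ and put $v=A^{-1}\theta$. Then $u^\top Cv=\theta^\top A^{-1}\theta>0$, so $Cv\ne0$. The gradient formulas (14) in Appendix A give $v^\top\phi(v)>0$ for $m=2$, and $v^\top\phi(v)\ge v^\top Sv>0$ for $m\ge3$. This is a contradiction.

Finally, $R$ is independent of $G$, and the characteristic function of $G$ has no zeros. Convergence of $G+R$ to $G$ in distribution would therefore force $R\to0$.

(d) For $m=2$, we have $B=0$ and $\psi$ is odd. By uniqueness of the invariant law, $U(0)$ is centered. It differs from $U^{\rm lin}(0)$ by a bounded vector, so for every $v$,
$$\log\mathbf Ee^{t\,v^\top U(0)}=\tfrac12t^2v^\top V_\tau(0)v+O(|t|).$$
If $U(0)$ is normal, its covariance must therefore be $V_\tau(0)$. Independence then gives $\mathbf E\|R\|^2=\operatorname{tr}(V_\tau(0)-V_{\rm SAA})$. By (a) and (c), this is impossible for large $\tau$. □

**Example.** Take $X=[-1,1]$, $c=0$, $C=(1,0,\dots,0)^\top$, $D=[I,-I]$, $P=I$, and $d$ equal to the vector of ones. Then
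$$h(z)=\sum_{l=1}^m\big(|z_l|+\tfrac12z_l^2\big).$$
Let the coordinates of $\xi$ be independent with density $[1-|t|]_+$. Then $x^*=0$, $S=1$, $K=2$ and $A=Q+3$. Coordinates $2,\dots,m$ only add a constant to the objective, and they do not affect the SAA solution. Nevertheless, for point storage,
$$\frac{V_\infty(B)}{V_{\rm SAA}}=
\begin{cases}1&m=1,\\[2pt] \dfrac{(Q+3)^2}{(Q+2)(Q+4)}&m=3,\\[8pt] \dfrac{(Q+3)^2}{Q(Q+6)}&m\ge5.\end{cases}$$
The last ratio is unbounded as $Q\downarrow0$. For face storage, the ratio is one for every $m$.

## 6 Conclusion and Further Directions

Under (A1)–(A4), both storage rules converge at the rate $k^{-1/2}$, but their limit laws can differ substantially. The face storage of [13] recovers the SAA law as $\tau\to\infty$ in every dimension. Point storage does so only when the second stage has a single equation. Above dimension two it delays the curvature of the quadratic pieces, and above dimension four it also delays the curvature of the kinks.

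These results are asymptotic statements for a fixed instance, and our error exponents do not give useful sample sizes. We do not claim that the threshold (A4) is sharp. For $m=4$ and $K\ne0$, we have characterized the limit but have not decided whether it is normal. Active first-stage constraints, random technology matrices and semidefinite $P$ are not covered.

## A Proofs of Lemmas

### Proof of Lemma 1

At $k=0$, the defining integrals equal $\frac12v^\top Sv$ and $\frac12v^\top Kv$, and both decrease in $k$. Subtracting them from their values at $k=0$ replaces each exponential by one minus that exponential. This factor is nonnegative and increasing in $s$. The resulting inner integrals are convex nondecreasing functions of $\frac12v^\top C^\top H_{\mathcal C}Cv$ and of $[\nu^\top Cv]_+$, respectively. This proves (a).

Differentiation gives
$$\begin{aligned}
\nabla\Gamma_k^S(v)&=\sum_{\mathcal C}\int_{\mathcal C}p\;e^{-k\lambda_{\mathcal C}\,(\frac12v^\top C^\top H_{\mathcal C}Cv)^{m/2}}\,C^\top H_{\mathcal C}Cv\;dz,\\
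\nabla\Gamma_k^K(v)&=\sum_{\mathcal C}\int_{\partial\mathcal C}p\,\Big(\int_0^{J[\nu^\top Cv]_+}e^{-\frac12k\lambda_{\mathcal C}s^{m/2}}ds\Big)C^\top\nu\;d\mathcal H .
\end{aligned} \tag{14}$$
Part (b) follows by differentiating the integrands in $v$ and $k$, since $te^{-t}$ is bounded for $t\ge0$.

Where $p>0$, the two integrands are $O(p(kp)^{-1/m})$ and $O(p(kp)^{-2/m})$. Thus
$$\|\nabla\Gamma_k^S\|\lesssim k^{-1/m},\qquad \|\nabla\Gamma_k^K\|\lesssim k^{-2/m},$$
where for $m=1$ the boundary integral is a finite sum. Also, $1-e^{-t}\le t^\theta$ for $0<\theta\le1$. This gives
$$\|\nabla\Gamma_k^S(v)-Sv\|\lesssim k^{1/m}\|v\|^2,\qquad \|\nabla\Gamma_k^K(v)-Kv\|\lesssim k^{2/m}\|v\|^2\quad(m\ge2).$$
Finally, $\nabla\Gamma_k^S(v)=k^{-1/2}\nabla\Gamma_1^S(\sqrt k\,v)$ for $m=2$, and the same identity holds for $\Gamma^K$ when $m=4$. For each of the two terms, use the first bound below its critical dimension, the identity at that dimension, and the second bound above it. This proves (c). □

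### Proof of Lemma 4

All terms are bounded, so we may assume that $a$ is small. Write $z_i=\xi_i-Cx$, $o_i=\Delta(z_i,\zeta_i)$ and $g_i=g_i(x)$. For $i\in I$, (1) and (2) give $0\le g_i\le o_i\lesssim\Xi_a(\xi_i)$.

**Face storage.** A cell $\mathcal C$ contains $\zeta_j$ with conditional probability at least $\mathbf P(\xi\in\mathcal C)-O(a_j)$. Hence all cells of positive probability are visited by iteration $k$, except on an event whose probability is exponentially small in $k$, and so is $O(a^3)$. On a visited cell, $h_k=h$. On cells of probability zero, $p$ vanishes, so $z_i$ has density $O(a)$ there. It follows that $\mathbf Eg_i\lesssim a^3$.

**Point storage.** Set
$$\eta=\frac1{10m},\qquad \rho=k^{-1/m}a^{-\eta},\qquad s_0=\tfrac12\sigma\rho^2 .$$
Then $k\rho^m=a^{-1/10}$ and $\rho\le a^{2/m-\eta}$. Moreover, $\Delta(z,\zeta)\le s_0$ implies $\|z-\zeta\|\le\rho$. The deterministic function
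$$\varphi(\zeta)=\mathbf E\big[\Xi_a(\xi)\mathbf 1\{\|\xi-Cx-\zeta\|\le\rho\}\big]$$
satisfies
$$\sup\varphi\lesssim a\rho^m,\qquad \int\varphi\lesssim a^2\rho^m . \tag{15}$$

*Step 1: Independent stored points.* Given $\mathcal F_{j-1}$, the point $\zeta_j$ has density $p(\cdot+Cx^j)$. Enlarge the filtration by independent uniform variables, and couple $\zeta_j$ maximally to an $\mathcal F_j$-measurable point $\zeta_j'$ with conditional density $p$. On the event $\zeta_j\ne\zeta_j'$, each of the two points has conditional subdensity $O(a_j)$. The $\zeta_j'$ are independent with density $p$, and $(\zeta_j')_{j>i}$ is independent of $\mathcal F_i$.

For $j\ne i$, let $\mathcal A_{ij}$ be the event that $\zeta_j\ne\zeta_j'$ and at least one of them is within $\rho$ of $z_i$. Then
$$\mathbf E[\Xi_a(\xi_i)\mathbf 1_{\mathcal A_{ij}}]\lesssim a_ja^2\rho^m .$$
For $j>i$, this follows by conditioning on $\mathcal F_{j-1}$. For $j<i$, integrate first over $\xi_i$ and then use (15). The sum over $j$ is $O(a^{3-1/10})$.

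Put $n_i=\min_{j\ne i}\Delta(z_i,\zeta_j')$ and $g_i'=\min\{o_i,n_i,s_0\}$. We have $g_i=g_i'$ unless some $\mathcal A_{ij}$ occurs or $n_i>s_0$. With
$$\pi(z,s)=\int p(\zeta)\mathbf 1\{\Delta(z,\zeta)\le s\}\,d\zeta,$$
independence gives $\mathbf P(n_i>s\mid\xi_i)=(1-\pi(z_i,s))^{k-1}$.

Each cell occupies at least a fixed fraction of every small ball centered in its closure, and $\Delta$ is quadratic within a cell. Hence $p(\xi_i)\ge a^{\eta/2}$ implies
$$k\pi(z_i,s_0)\gtrsim k\rho^ma^{\eta/2}\ge a^{-1/20}.$$
In this case, $n_i>s_0$ has conditional probability smaller than any power of $a$. Also, $\mathbf E[\Xi_a(\xi)\mathbf 1\{p(\xi)<a^{\eta/2}\}]\lesssim a^{2+\eta/2}$ by compactness of the support. We conclude that
$$\mathbf E|g_i-g_i'|\lesssim a^{2+\eta/2}. \tag{16}$$

*Step 2: Averaging over the observations.* Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $(\zeta_j')_{j>i}$. It is independent of $\xi_i$. Put $D_i=g_i'-\mathbf E[g_i'\mid\mathcal G_i]$. Then $|D_i|\lesssim a$ and $\mathbf ED_i^2\lesssim a^3$.

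For $i<j$ in $I$, define $D_i^{(j)}$ in the same way after deleting $\zeta_j'$ from the minimum. It is $\mathcal G_j$-measurable, so $\mathbf E[D_i^{(j)}D_j]=0$. Deleting $\zeta_j'$ changes $g_i'$ only if $\|\zeta_j'-z_i\|\le\rho$. Thus $\mathbf E|D_i-D_i^{(j)}|\lesssim a^2\rho^m$, and $|\mathbf E[D_iD_j]|\lesssim a^3\rho^m$. Since $1/k\le a^2$,
$$\mathbf E\Big(\frac1k\sum_{i\in I}D_i\Big)^2\lesssim\frac{a^3(1+k\rho^m)}k\lesssim a^{5-1/10}. \tag{17}$$

*Step 3: Averaging over the stored points.* We have $\mathbf E[g_i'\mid\mathcal G_i]=\mathcal T_i(Cx^i)$, where, for $\|u\|\le a$,
$$\mathcal T_i(u)=\int p(\xi)\min\Big\{\Delta(\xi-Cx,\xi-u),\ \min_{j\ne i}\Delta(\xi-Cx,\zeta_j'),\ s_0\Big\}\,d\xi .$$
Let $\bar{\mathcal T}(u)=\mathbf E\mathcal T_i(u)$. Since $x^i$ may depend on the stored points, we need a bound that is uniform in $u$.

Replacing one stored point $\zeta$ by $\tilde\zeta$ changes $\mathcal T_i(u)$ by $O(\varphi(\zeta)+\varphi(\tilde\zeta))$. The Efron–Stein inequality [4] bounds the variance of a function of independent variables by half the sum of the expected squared changes under resampling of one variable. With (15), it gives
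$$\operatorname{Var}\mathcal T_i(u)\lesssim ka^3\rho^{2m}\le a^{5-1/5}.$$

Next, use the identity
$$\Delta(z,\zeta)-\Delta(z,\tilde\zeta)=\Delta(\tilde\zeta,\zeta)+(\nabla h(\tilde\zeta)-\nabla h(\zeta))^\top(z-\tilde\zeta).$$
When the three points are within $2a$ of each other, convexity bounds its absolute value by $4a\|\nabla h(\tilde\zeta)-\nabla h(\zeta)\|$. As $\nabla h$ is affine on each cell, $\mathbf E\|\nabla h(\xi-u)-\nabla h(\xi-\tilde u)\|\lesssim\|u-\tilde u\|$. Hence $\mathcal T_i$ and $\bar{\mathcal T}$ are $O(a)$-Lipschitz. A net of $\mathbb B(0,a)\subset\mathbb R^m$ with mesh $a^{1+\eta}$ has $O(a^{-1/10})$ points. Therefore
$$\mathbf E\sup_{\|u\|\le a}|\mathcal T_i(u)-\bar{\mathcal T}(u)|\lesssim a^{2+\eta}+a^{(5-3/10)/2}. \tag{18}$$

*Step 4: Evaluation of the mean.* Let $\|Cv\|\le a$ and $w=C(x-v)$. Then
$$\bar{\mathcal T}(Cv)=\int p(z+Cx)\int_0^{\min\{\Delta(z,z+w),\,s_0\}}(1-\pi(z,s))^{k-1}\,ds\,dz .$$
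We show that
$$\bar{\mathcal T}(Cv)=\Gamma_k(x-v)+O(a^{2+\eta/2}). \tag{19}$$

By (1), replacing $p(z+Cx)$ by $p(z)$ costs $O(a^3)$, and replacing $(1-\pi)^{k-1}$ by $e^{-k\pi}$ costs $O(a^2/k)$. On either side of (19), we may discard any set on which $p\lesssim a^{\eta/2}$. Where $p\ge a^{\eta/2}$, the exponentials in $\Gamma_k$ are smaller than any power of $a$ for $s>s_0$, so we may also truncate $\Gamma_k$ at $s_0$. Finally, a small relative error $\epsilon$ in $\pi$ changes $e^{-k\pi}$ by $O(\epsilon)$, uniformly in $k$.

First suppose that $z$ and $z+w$ lie in the same cell $\mathcal C$. Then $\Delta(z,z+w)=\frac12w^\top H_{\mathcal C}w$. Discarding the points $z$ within $\rho+2a$ of $\mathcal W$ costs $O(a^2(\rho+a))$, both here and in $\Gamma_k^S$. For the remaining $z$ and $s\le s_0$, the set $\{\zeta:\Delta(z,\zeta)\le s\}$ is an ellipsoid inside $\mathcal C$. Hence
$$\pi(z,s)=\lambda_{\mathcal C}(z)s^{m/2}\big(1+O(\rho a^{-\eta/2})\big).$$
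This part of the integral gives $\Gamma_k^S(x-v)$ within the error in (19).

Now suppose that $z\in\mathcal C$ and $z+w\notin\mathcal C$. Then $z$ is within $2a$ of a facet, and only values $s\lesssim a$ occur. Discarding the points within $O(a^{1/3})$ of an intersection of two distinct hyperplanes costs $O(a^{2+1/3})$, both here and in $\Gamma_k^K$. The remaining points have the form
$$z=z'-t\nu,\qquad 0<t<\nu^\top w,$$
with $z'$ on a facet of $\mathcal C$. The set $\{\zeta:\Delta(z,\zeta)\le s\}$ has radius $O(\sqrt a)$, so it can meet only $\mathcal C$ and the adjacent cell $\mathcal C'$.

Let $h_{\mathcal C}$ and $h_{\mathcal C'}$ be the two quadratic pieces. They agree on the facet. For $\zeta\in\mathcal C'$,
$$\Delta(z,\zeta)=h_{\mathcal C}(z)-h_{\mathcal C'}(z)+\tfrac12(z-\zeta)^\top H_{\mathcal C'}(z-\zeta),\qquad
h_{\mathcal C}(z)-h_{\mathcal C'}(z)=J(z')t+O(t^2).$$
Thus $\Delta(z,z+w)=J(z')t+O(a^2)$. Apart from an interval of $s$ of length $O(a^2)$ at the upper end of the range of integration, the set $\{\zeta:\Delta(z,\zeta)\le s\}$ misses $\mathcal C'$. Discarding this interval and the values $s<a^{3/2}$ costs $O(a^{5/2})$.

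For the remaining $s$, the set is an ellipsoid with semiaxes of order $\sqrt s\ge a^{3/4}$, cut by a hyperplane at distance at most $2a$ from its center. Hence
$$\pi(z,s)=\tfrac12\lambda_{\mathcal C}(z')s^{m/2}\big(1+O(a^{1/4})\big).$$
Integration in $s$, $t$ and $z'$ gives $\Gamma_k^K(x-v)$ within the stated error. This proves (19).

Since $\eta/2=\gamma_0$, the lemma follows from (16)–(19). □

### Proof of Lemma 9

*Step 1: A feedback control.* Fix initial states $\omega$ and $\tilde\omega$, and let $(U,Z)$ solve (11) from $\omega$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$. Let $\tilde U$ solve the first equation of (11) from $\tilde\omega$, with input $\tilde Z=Z+b$. Here, with $\delta=\tilde U-U$ and a constant $\kappa>0$,
$$b(s)=\kappa\Pi\delta(s)+e^{-s}\big(\tilde Z(0)-Z(0)-\kappa\Pi\delta(0)\big).$$
Put $y(s)=\int_0^\infty e^{-\ell/2}\|\delta(s-\ell)\|\,d\ell$, so that $\dot y=\|\delta\|-\frac12y$. Then
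$$\dot\delta=(\tfrac12I-\tau A)\delta-\tau b+\mathsf n,\qquad \mathsf n=\tau\big[B(\delta-\tilde Y+Y)+\tilde N-N\big].$$
The vector $\mathsf n$ lies in $\mathcal R$, and $\|\mathsf n\|\le L_1(\|\delta\|+y)$ for some $L_1$ independent of $\kappa$. Using $\tau\mu\ge2$ and completing the square in $\|\Pi\delta\|$, we obtain
$$\frac d{ds}\Big(\frac{\|\delta\|^2}2+\frac{y^2}4\Big)\le-\|\delta\|^2-\frac{y^2}8+\frac{L_1^2(\|\delta\|+y)^2}{4\tau\kappa}+O\big(e^{-s}\|\omega-\tilde\omega\|\,\|\delta\|\big).$$
Fix $\kappa$ large. Then $\|\delta\|$, $y$, $\|b\|$ and $\|\dot b\|$ are all $O(e^{-c_1s}\|\omega-\tilde\omega\|)$, with deterministic constants and $c_1>0$.

The process $\tilde Z$ solves the second equation of (11) with $W$ shifted by the adapted drift $\dot b+\frac12b$. This drift lies in $\mathcal R$, the range of $\Sigma$. By Girsanov's theorem [10], $(\tilde U,\tilde Z)$ solves (11) under an equivalent measure $\tilde{\mathbf P}$, whose density has second moment at most $\exp(O(\|\omega-\tilde\omega\|^2))$. The total variation distance between $\mathbf P$ and $\tilde{\mathbf P}$ is therefore $O(\|\omega-\tilde\omega\|)$. By the Paley–Zygmund inequality, it is also bounded away from one when $\|\omega-\tilde\omega\|$ is bounded.

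*Step 2: Loss of dependence on the initial state.* Let $\mathsf d_s(\omega,\tilde\omega)$ be the distance between the laws at time $s$, tested against $1$-Lipschitz functions with values in $[0,1]$. Step 1 gives
$$\mathsf d_s(\omega,\tilde\omega)\lesssim\|\omega-\tilde\omega\|\quad\text{uniformly in }s. \tag{20}$$
By (12), $\mathbf E\|\omega_s\|\lesssim1+e^{-c_0s}\|\omega_0\|$. Hence two solutions started in a bounded set are, after some time, both in a fixed ball with probability at least $\frac12$. From that ball, use Step 1 and a maximal coupling of $\mathbf P$ and $\tilde{\mathbf P}$.

This gives $\epsilon>0$ with the following property. For every $\Lambda$ and $\vartheta>0$, there is a time at which any two solutions started in $\mathbb B(0,\Lambda)$ can be coupled to be within $\vartheta$ with probability at least $\epsilon$. The constant $\epsilon$ does not depend on $\Lambda$ or $\vartheta$. Define
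$$\mathsf d_\infty=\sup_\Lambda\ \limsup_{s\to\infty}\ \sup_{\|\omega\|,\|\tilde\omega\|\le\Lambda}\mathsf d_s(\omega,\tilde\omega)\le1 .$$
Apply the Markov property at the coupling time. On the successful event use (20). On its complement, use the definition of $\mathsf d_\infty$ and the moment bound. We obtain $\mathsf d_\infty\le O(\vartheta)+(1-\epsilon)\mathsf d_\infty$, and so $\mathsf d_\infty=0$.

The moment bound and the Markov property now show that the laws of $\omega_s$ started from $0$ are Cauchy in the bounded Lipschitz metric. Since $\mathcal E$ is complete and separable, they converge. Their limit is invariant by (20). Its uniqueness and the asserted uniform convergence follow from $\mathsf d_\infty=0$. □
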